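# The Price of Decoupling in Adaptive Diffusion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decoupled adapt-then-combine (D-ATC) diffusion lets each node run its own adaptive rule, because combined estimates never return to the filters. We determine the tracking accuracy lost in this way, for an isotropic Gaussian random walk observed through independent white Gaussian regressors in Gaussian noise. The answer is governed by an explicit scalar map $F$. Consider any estimate that is a sum of arbitrary functions, each depending on the data of at most $r$ nodes. For every filter length, network size and noise profile, its steady-state excess error is at least $1/12$ of the $r$-th iterate of $F$ at the normalized drift. D-ATC with data-independent combiners is the case $r=1$. For long filters with bounded fourth error moments, that bound extends to all causal data-driven convex combiners. For long filters and known statistics, $r$ cascaded D-ATC stages match the bound within a constant factor on every connected graph, and standard ATC attains the fixed point of $F$. Hence, when the noise is small enough relative to the drift, the gain from $N$ nodes is of order $\sqrt N$ with decoupling, $N^{1-2^{-r}}$ with $r$ stages, and $N$ with feedback. For long filters in large networks with bounded noise, we also find the exact constant when $r=1$, and for every fixed $r$ when the noise powers are equal.

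**Index Terms**—Adaptive networks, diffusion networks, distributed estimation, feedback, performance limits, tracking.

## I. Introduction

The nodes of a diffusion network track a common parameter vector by alternating local adaptation with the combination of neighboring estimates. In the standard adapt-then-combine (ATC) scheme [2], each adaptation starts from the latest combined estimate. Fernandez-Bes, Arenas-García, Silva and Azpicueta-Ruiz [1] removed this feedback. In their decoupled scheme, D-ATC, the filters run in isolation and only their outputs are diffused. Different learning rules can then be mixed freely, and poor combiners cannot damage the filters. The universal networks of [4] also preserve independent local estimates.

It is noted in [1] that feedback can be useful, but its value is not quantified. The analysis there covers least-mean-squares (LMS) and normalized LMS (NLMS) nodes with static combiners. The purpose of decoupling, however, is to allow *any* local rule and adaptive combiners. We therefore ask how well the best decoupled network can perform.

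Two established theories suggest that little is lost. If the measurement matrices are known at the fusion point, local Kalman tracks can be fused linearly into the centralized estimate [5], and feedback does not improve that estimate [6]. The consequences of lacking this knowledge are studied for particular fusion algorithms in [7]. In an adaptive network, the regressors are random and private. The second theory is small-step analysis [3], which neglects the contribution of a filter's own error to its gradient noise. That contribution turns out to determine the value of feedback.

As an example, take $N$ long filters of length $M$ under the Gaussian model of Section II. Let $\nu$ be $M$ times the mean-square drift per iteration, and let all noise powers be at most $\nu/N$. Our results give the following excess errors.

| Scheme | Order of the excess error |
|---|---|
| Best isolated node | $\nu$ |
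| Best D-ATC | $\nu N^{-1/2}$ |
| Best cascade of $r$ D-ATC stages (Section II-B) | $\nu N^{-1+2^{-r}}$ |
| ATC with LMS nodes, or centralized Kalman filter | $\nu N^{-1}$ |

The closest earlier work that we know is that of Dobriban and Sheng [8]. They compute the efficiency of optimally weighted local ridge estimates of a *static* parameter after one round of fusion. We treat a moving parameter, arbitrary local rules and any number of stages. Our estimator class consists of functions of low coordinate degree [10], with the whole record of a node as one coordinate. Dual certificates for low-degree estimation appear in [11], and scalar recursions bound first-order methods for static problems in [12]. The certificate constructed here is specific to tracking and uses a different time scale at each depth.

Under the model of Section II, the contributions are as follows.

1. We prove a non-asymptotic lower bound for all estimates whose terms involve at most $r$ nodes (Theorem 2).
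2. For long filters and known statistics, we match it within a universal constant by a feedback-free cascade (Theorem 1). In the worst case, $\log_2\log_2N+O(1)$ stages are necessary and sufficient to come within a constant factor of centralized accuracy.
3. For long filters in large networks with bounded noise, we find the exact constant, assuming equal noise powers when $r\ge2$ (Theorem 3).
4. We show that causal adaptive convex combiners, including both rules of [1], cannot beat the $r=1$ bounds for long filters with bounded fourth error moments (Theorem 4).

Section II sets up the problem and Section III presents the cascade. Section IV proves the lower bounds, and Section V treats adaptive combiners. Section VI evaluates the formulas, and Section VII concludes.

### A. Notation

Vectors and matrices are real and set in boldface. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product, and $\mathbf e_1$ for the first coordinate vector. The *long-filter limit* is $M\to\infty$ with the network, the noise powers and $\nu$ fixed. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to this limit.

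| Symbol | Meaning |
|---|---|
| $\bar{\mathcal N}_k$, $\bar N_k$ | Neighbors of $k$ other than $k$, and their number |
| $\mathcal D_S$ | Regressors and measurements of the nodes in $S$ |
| $\zeta_r$ | Least steady-state excess error of order $r$ |
| $\pi_S$, $\pi_k$ | Kalman excess error from $\mathcal D_S$, or from node $k$ alone |
| $F^r$, $p_*$ | $r$-th iterate and fixed point of the map (4) |

## II. Diffusion Networks With and Without Feedback

### A. ATC and D-ATC strategies

At time $n\ge1$, node $k$ of an undirected graph observes $\mathbf u_k(n)\in\mathbb R^M$ and

$$d_k(n)=\mathbf u_k^T(n)\mathbf w_o(n)+v_k(n).\tag{1}$$

ATC with LMS nodes computes

$$\begin{aligned}\boldsymbol\phi_k(n)&=\mathbf w_k(n-1)+\mu_k\mathbf u_k(n)\big[d_k(n)-\mathbf u_k^T(n)\mathbf w_k(n-1)\big],\\ \mathbf w_k(n)&=\textstyle\sum_{\ell\in\bar{\mathcal N}_k\cup\{k\}} c_{\ell k}\boldsymbol\phi_\ell(n).\end{aligned}\tag{2}$$

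In D-ATC, the local estimate $\boldsymbol\psi_k(n)$ is any function of the data of node $k$ up to time $n$, and

$$\mathbf w_k(n)=c_{kk}(n)\boldsymbol\psi_k(n)+\sum_{\ell\in\bar{\mathcal N}_k}c_{\ell k}(n)\mathbf w_\ell(n-1).\tag{3}$$

Combiners are *convex* if they are nonnegative and sum to one at each node. All recursions start from zero.

### B. Data model and definitions

We assume the following throughout.

**A1)** $\mathbf w_o(0)=\mathbf 0$ and $\mathbf w_o(n)=\mathbf w_o(n-1)+\mathbf q(n)$, with $\mathbf q(n)\sim\mathcal N(\mathbf 0,\sigma_q^2\mathbf I)$. The normalized drift is $\nu=M^2\sigma_q^2>0$.

**A2)** $\mathbf u_k(n)\sim\mathcal N(\mathbf 0,\mathbf I)$ and $v_k(n)\sim\mathcal N(0,\sigma_k^2)$, with $\sigma_k>0$. All increments, regressors and noises are mutually independent.

Unequal input powers can be absorbed into the $\sigma_k^2$. The excess mean-square error (EMSE) of a causal estimate is $\mathbb E\|\mathbf w_o(n)-\mathbf w(n-1)\|^2$. Adding $\sigma_k^2$ gives the criterion of [1]. Its steady-state value is the upper limit as $n\to\infty$.

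An estimate has **order $r$** if

$$\mathbf w(n-1)=\sum_{|S|\le r}\mathbf f_S(\mathcal D_S),$$

where the $\mathbf f_S$ are arbitrary square-integrable functions of data up to time $n-1$.

Unrolling (3) shows that D-ATC with data-independent combiners has order one. This holds for any topology and delays, and also for negative, time-varying or matrix combiners.

A **cascade** is a sequence of such D-ATC stages. The local rules of each stage may use the outputs of earlier stages affinely, with coefficients that depend arbitrarily on the node's own data. By induction, the output of stage $r$ has order $r$, provided its terms are square integrable.

Let $\zeta_r(n)$ be the infimum of the EMSE over estimates of order $r$. Let $\pi_S(n)$ be the EMSE of the Kalman filter that uses $\mathcal D_S$. Revealing all variables up to time $n-m$ turns the problem at time $n$ into the problem at time $m$. Both quantities are therefore nondecreasing in $n$, and we call their limits $\zeta_r$ and $\pi_S$. In particular, $\zeta_N$ is the centralized optimum.

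Finally, define

$$F(p)=\Bigg(\frac1\nu\sum_{k=1}^N\frac1{\sigma_k^2+p}\Bigg)^{-1/2},\qquad \hat p=\Bigg(\frac1\nu\sum_{k=1}^N\frac1{\sigma_k^2+\pi_k}\Bigg)^{-1/2}.\tag{4}$$

The map $F$ is increasing, and

$$F(cp)\ge\sqrt c\,F(p)\quad(0<c\le1),\qquad F(p)\ge\sqrt{\nu p/N}.\tag{5}$$

Thus $F$ is a $\frac12$-contraction on a logarithmic scale. It has a unique positive fixed point $p_*$, and $p_*\ge\nu/N$.

## III. Cascaded Decoupled Diffusion

Suppose node $k$ holds a causal *reference* estimate $\mathbf x_k(n)$. It corrects the reference with its newest sample and smooths the result:

$$\boldsymbol\psi_k(n)=(1-\gamma)\boldsymbol\psi_k(n-1)+\gamma\Big\{\mathbf x_k(n-1)+\mathbf u_k(n)\big[d_k(n)-\mathbf u_k^T(n)\mathbf x_k(n-1)\big]\Big\}.\tag{6}$$

The term in braces is unbiased for $\mathbf w_o(n)$, whatever the reference. Debiasing before averaging is familiar from distributed regression [9].

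**Lemma 1.** *Let the references of a set of nodes have steady-state EMSE at most $a_k+o(1)$, with $a_k\ge0$ bounded in $M$. Summing over that set, put*

$$p=\Big(\frac1\nu\sum_k\frac1{\sigma_k^2+a_k}\Big)^{-1/2},\qquad \omega_k=\frac{p^2}{\nu(\sigma_k^2+a_k)},\qquad\gamma=\frac{\nu}{Mp}.$$

*Then $\sum_k\omega_k\boldsymbol\psi_k$ has steady-state EMSE at most $p+o(1)$. If the set is a whole connected network with $N\ge2$, the same holds for every $\mathbf w_k$ in (3), with the convex combiners*

$$c_{kk}=M^{-1/4}\omega_k/\bar N_k,\qquad c_{\ell k}=(1-c_{kk})/\bar N_k.$$

The proof is in Appendix A. Our cascade uses isolated LMS filters as the references of the first stage. Each later stage uses the output of the preceding stage as its reference.

**Theorem 1.** *On any connected graph with $N\ge2$, with parameters tuned to $\nu$ and the $\sigma_k^2$, every node can attain steady-state EMSE at most:*

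*(a) $\frac2{\sqrt3}F^r(\nu)+o(1)$, with the cascade of $r$ stages;*

*(b) $\hat p+o(1)$, with one D-ATC stage whose references are isolated Kalman filters;*

*(c) $p_*+o(1)$, with the standard ATC scheme (2).*

*Proof.* Part (b) is Lemma 1, and part (c) is proved in Appendix A. The one-node case of that proof gives an LMS filter with EMSE at most $a_k+o(1)$, where $a_k^2=\nu(\sigma_k^2+a_k)$. The inequality $\sigma_k^2+a_k\le\frac43(\sigma_k^2+\nu)$ is equivalent to $(a_k-2\nu)^2\ge0$. So the first stage attains $\frac2{\sqrt3}F(\nu)+o(1)$. Each further stage applies $F$, and (5) gives (a). ∎

The correction in (6) matters. Suppose instead that the $\boldsymbol\psi_k$ are plain LMS filters with stable steps $\mu_k\le\mu<2/(M+2)$, and that the combiners are static and convex. Given the path of $\mathbf w_o$, the mean error contains $\mathbf q(n-s)$ with a coefficient of at least $(1-\mu)^s$. The steady-state EMSE is then at least $\nu/(2M\mu)>\nu/4$, however large $N$ is.

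## IV. Theoretical Analysis of Feedback-Free Schemes

### A. Performance limits

**Theorem 2.** *For all $M,N,r\ge1$, all $\nu$ and all noise powers,*

$$\zeta_r\ge\frac1{12}F^r(\nu),\qquad\zeta_N\ge\max\Big\{\frac{p_*}4,\,F(0)\Big\}.$$

**Theorem 3.** *Fix $\nu$, $r$, $\bar\sigma$ and $\delta>0$. There is an $N_0$ such that, for every network with $N\ge N_0$ and all $\sigma_k\le\bar\sigma$, the following hold for all sufficiently large $M$.*

*(a) $|\zeta_1/\hat p-1|\le\delta$.*

*(b) If the noise powers are equal, then $|\zeta_r/F^r(\pi_S)-1|\le\delta$, where $S$ is any set of $r$ nodes.*

The proofs show that these lower bounds on $\zeta_1$ already hold for $\zeta_1(\lceil tM\rceil)$, with $t$ independent of $M$. We use this in Section V.

**Corollary 1.** *In the long-filter limit, on connected graphs:*

*(a) If all $\sigma_k^2\le\nu/N$, then*

$$\tfrac1{12}\,\nu N^{-1+2^{-r}}\le\zeta_r\le\tfrac4{\sqrt3}\,\nu N^{-1+2^{-r}}+o(1),$$

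*while ATC attains $2\nu/N+o(1)$. A cascade that stays within a constant factor of $\zeta_N$ as $N$ grows needs at least $\log_2\log_2N-O(1)$ stages.*

*(b) For any noise powers and $N\ge3$, the cascade with $\lceil\log_2\log_2N\rceil$ stages attains $10\zeta_N+o(1)$.*

*(c) For a fixed common noise power $\sigma^2$, as $M\to\infty$ and then $N\to\infty$,*

$$\frac{\zeta_1}{\zeta_N}-\sqrt{1+\frac{\pi_1}{\sigma^2}}\to0,\qquad\frac{\zeta_2}{\zeta_N}\to1.$$

*Proof.* In (a), $\sqrt{\nu p/N}\le F(p)\le\sqrt{2\nu p/N}$ for $p\ge\nu/N$. Iterate and apply Theorems 1 and 2. In (b), (5) gives $F^r(\nu)\le N^{2^{-r}}p_*\le2p_*\le8\zeta_N$. In (c), $F(0)\le\zeta_N\le p_*+o(1)$ and $p_*/F(0)\to1$ as $N\to\infty$. Now apply Theorem 3. ∎

In the setting of (c), the price of decoupling is thus the square root of one plus the misadjustment of an optimal isolated node.

### B. A variable orthogonal to every estimate of order $r$

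Suppose a scalar random variable $Z$ satisfies

$$\mathbb E\{Z\,\mathbf e_1^T\mathbf w_o(n)\}=1,\qquad\mathbb E\{Z\mid\mathcal D_S\}=0\quad\text{for all }|S|\le r.\tag{7}$$

By Cauchy–Schwarz, the first coordinate of any estimate of order $r$ has mean-square error at least $1/\mathbb EZ^2$. By symmetry among coordinates, $\zeta_r(n)\ge M/\mathbb EZ^2$.

We start $Z$ as a weighted sum of recent increments. This sum is correlated with the measurements of each node. We cancel each correlation with a new term, which is in turn correlated with the other nodes. We can stop after $r$ steps, because no set $S$ in (7) contains more than $r$ nodes.

Index time by the lag. Write $\mathbf q_s=\mathbf q(n-s)$ for $0\le s<n$, and likewise $\mathbf u_{k,s},v_{k,s},d_{k,s}$ for $1\le s<n$. Choose:

- integer windows $L_0\le\dots\le L_r<n$, with $D_j:=M-2-jL_j>0$ for $j\ge1$;
- nonincreasing profiles $\chi_j$, with $\chi_j(0)=1$ and $\chi_j(s)=0$ for $s>L_j$;
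- numbers $b_1,\dots,b_r\ge0$.

Put $\Delta_j(s)=\chi_j(s)-\chi_j(s+1)$ and $\mathcal E_j=\sigma_q^{-2}\sum_{s\ge0}\Delta_j(s)^2$.

**Lemma 2.** *Suppose $\kappa_r\ge\mathcal E_r$ and, for $1\le j\le r$,*

$$b_j\le\frac{D_j}{\kappa_j},\qquad\kappa_{j-1}\ge\mathcal E_{j-1}+\sum_{k=1}^N\sum_{s\ge1}\frac{\chi_{j-1}(s)^2}{\sigma_k^2+b_j\chi_j(s)^2}.\tag{8}$$

*Then $\zeta_r(n)\ge M/\kappa_0$. If some $b_j=0$, no conditions on $L_i$, $D_i$ or $\kappa_i$ are needed for $i\ge j$.*

*Proof.* A *path* is a sequence $P=(k_1,\dots,k_j)$ of distinct nodes, with $0\le j\le r$. It need not follow the graph. Its parent $P^-$ is obtained by deleting the last node.

Set $\boldsymbol\xi_\emptyset=\mathbf e_1$. For $j\ge1$, write $k=k_j$ and define

$$h_P(s)=\frac{\chi_{j-1}(s)\,\mathbf u_{k,s}^T\boldsymbol\xi_{P^-}}{\sigma_k^2+b_j\chi_j(s)^2},\qquad V_P=\big\{\mathbf e_1,\ \mathbf u_{k_i,s}:i<j,\ s\le L_j\big\}^\perp.\tag{9}$$

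Let $\boldsymbol\xi_P$ be the vector of least norm in $V_P$ such that

$$\mathbf u_{k,s}^T\boldsymbol\xi_P=-b_j\chi_j(s)h_P(s),\qquad1\le s\le L_j.\tag{10}$$

It exists almost surely because $D_j>0$. If $b_j=0$, take $\boldsymbol\xi_P=\mathbf 0$, so that all deeper terms vanish. Define

$$Z_P=\sigma_q^{-2}\sum_{s\ge0}\Delta_j(s)\,\boldsymbol\xi_P^T\mathbf q_s-\sum_{s\ge1}h_P(s)v_{k,s},\qquad Z=\sum_PZ_P,$$

with the second sum omitted for the empty path. The coefficients of $Z_P$ depend only on the regressors of the nodes in $P$.

*Step 1: symmetry.* By minimality, $\boldsymbol\xi_Q$ lies in the span of $\mathbf e_1$ and the regressors of $Q$ with lags at most $L_{|Q|}$. The windows are nested, so

$$\boldsymbol\xi_Q\perp V_P\quad\text{whenever $Q$ is a proper prefix of }P.\tag{11}$$

Fix a path $Q$ and a node $k\notin Q$. Reflect all regressors of node $k$ in the hyperplane $\boldsymbol\xi_Q^\perp$, doing nothing if $\boldsymbol\xi_Q=\mathbf 0$. Leave the other regressors, the increments and the noises fixed. This preserves the joint law, since $\boldsymbol\xi_Q$ does not depend on node $k$.

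Consider the paths $P$ that extend $Q$. The regressors of $k$ change only by multiples of $\boldsymbol\xi_Q$. Hence the spaces $V_P$ are unchanged, and by (11) so are the projections of those regressors on them. The only input to (9)–(10) directly affected is $\mathbf u_{k,s}^T\boldsymbol\xi_Q$, which changes sign. Each of $h_P$ and $\boldsymbol\xi_P$ is linear in $\boldsymbol\xi_{P^-}$. Therefore $Z_P$ changes sign if $P$ begins with $(Q,k)$. It is unchanged for $P=Q$ and for every other extension of $Q$.

Given two distinct paths, let $Q$ be their longest common prefix and let $k$ be the next node in one of them. The reflection flips exactly one of the two terms. So the $Z_P$ are pairwise orthogonal.

Similarly, if $P$ contains a node outside $S$, reflecting that node shows that $Z_P$ has zero mean given the increments, the noises and the regressors of $S$. The conditional mean of $Z$ given these variables is therefore $Z^S=\sum_{P\subseteq S}Z_P$. Taking $S=\emptyset$ gives

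$$\mathbb E\{Z\,\mathbf e_1^T\mathbf w_o(n)\}=\chi_0(0)=1.$$

*Step 2: cancellation.* Given the regressors, the covariance of $Z_P$ with $d_{\ell,s}$ is

$$y_P(\ell,s)=\chi_j(s)\,\mathbf u_{\ell,s}^T\boldsymbol\xi_P-\mathbb 1\{\ell=k_j\}\,\sigma_\ell^2h_P(s).$$

Equations (9) and (10) give

$$y_P(k_i,s)=0\quad(i<j),\qquad y_P(k_j,s)=-y_{P^-}(k_j,s).\tag{12}$$

Let $|S|\le r$ and $\ell\in S$, and sum $y_P(\ell,s)$ over $P\subseteq S$. Paths containing $\ell$ before their last position contribute zero. A path that avoids $\ell$ has length below $r$ and cancels against its extension by $\ell$. So the sum is zero.

Given the regressors of $S$, the variable $Z^S$ and the measurements of $S$ are thus centered, jointly Gaussian and uncorrelated. They are conditionally independent, which proves (7).

*Step 3: variance.* We use the following Wishart identity [13, Thm. 3.2.12]. If $\mathbf G$ is an $L\times d$ standard Gaussian matrix with $d\ge L$, then $\boldsymbol\rho^T(\mathbf G\mathbf G^T)^{-1}\boldsymbol\rho$ is distributed as $\|\boldsymbol\rho\|^2$ divided by a chi-square variable with $d-L+1$ degrees of freedom. For $d>L+1$, its mean is $\|\boldsymbol\rho\|^2/(d-L-1)$.

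Condition on the regressors of $P^-$. The space $V_P$ has dimension $M-1-(j-1)L_j$. The projections of the $\mathbf u_{k,s}$ on it are standard Gaussian and, by (11), independent of $h_P$. Hence

$$\mathbb E\|\boldsymbol\xi_P\|^2=\frac{b_j^2}{D_j}\sum_s\chi_j(s)^2\,\mathbb Eh_P(s)^2.$$

Using $b_j\kappa_j\le D_j$ and (9), we obtain

$$\sigma_k^2\sum_s\mathbb Eh_P(s)^2+\kappa_j\mathbb E\|\boldsymbol\xi_P\|^2\le\mathbb E\|\boldsymbol\xi_{P^-}\|^2\sum_{s\ge1}\frac{\chi_{j-1}(s)^2}{\sigma_k^2+b_j\chi_j(s)^2}.\tag{13}$$

Also, $\mathbb EZ_P^2=\mathcal E_j\mathbb E\|\boldsymbol\xi_P\|^2+\sigma_k^2\sum_s\mathbb Eh_P(s)^2$. Downward induction on $j$, using (8) and (13), now gives

$$\mathcal E_j\mathbb E\|\boldsymbol\xi_P\|^2+\sum_{P'\text{ strictly extends }P}\mathbb EZ_{P'}^2\le\kappa_j\mathbb E\|\boldsymbol\xi_P\|^2.$$

For the empty path, orthogonality turns this into $\mathbb EZ^2\le\kappa_0$. ∎

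### C. Non-asymptotic bound: proof of Theorem 2

We use two kinds of profile. The *ramp* of level $z>0$ is $\chi(s)=(1-s/x)_+$, with $x=Mz/\nu$. It has $\mathcal E\le M/z$, and it is positive at fewer than $x$ lags $s\ge1$.

For the second kind, fix $\varepsilon>0$. Truncating $e^{-x}$ gives a nonincreasing Lipschitz function $g$, supported on some $[0,B]$, with $g(0)=1$ and $\int(g'^2+g^2)\le1+\varepsilon$. The *smooth profile* of level $z$ is $\chi(s)=g(s\nu/(Mz))$. It satisfies

$$\mathcal E\le\frac Mz\int g'^2,\qquad\sum_{s\ge1}\chi(s)^2\le\frac{Mz}\nu\int g^2.\tag{14}$$

*Centralized bounds.* Apply Lemma 2 with $r=N$, $b_1=0$ and the smooth profile of level $F(0)$. Letting $\varepsilon\to0$ gives $\zeta_N\ge F(0)$.

Next take the ramp of level $z=p_*/2$. Put $\mathbf X=\sum_s\Delta(s)\mathbf q_s/\sum_s\Delta(s)^2$, and reveal the residuals $\mathbf q_s-\Delta(s)\mathbf X$, which are independent of $\mathbf X$. Then $\mathbf w_o(n-s)$ is a known vector plus $\chi(s)\mathbf X$, and $\mathbf X$ has precision $\mathcal E\mathbf I$. Hence $\zeta_N\ge\mathbb E\operatorname{Tr}\mathbf R$, where

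$$\mathbf R^{-1}=\frac Mz\mathbf I+\sum_k\sum_{1\le s<x}\sigma_k^{-2}\mathbf u_{k,s}\mathbf u_{k,s}^T.$$

Multiply by $\mathbf R$, take traces and use the Sherman–Morrison formula:

$$M=\frac Mz\operatorname{Tr}\mathbf R+\sum_{k,s}\frac{Y_{k,s}}{\sigma_k^2+Y_{k,s}}.$$

Here $Y_{k,s}=\mathbf u_{k,s}^T\mathbf R_{-k,s}\mathbf u_{k,s}$, and $\mathbf R_{-k,s}\preceq(z/M)\mathbf I$ is $\mathbf R$ with that sample left out. So $\mathbb EY_{k,s}\le p_*$. By Jensen's inequality, the sum has mean at most

$$x\sum_k\frac{p_*}{\sigma_k^2+p_*}=\frac{x\nu}{p_*}=\frac M2.$$

Thus $\zeta_N\ge z/2=p_*/4$.

*Bound for order $r$.* Write $p_i=F^i(\nu)$, with $p_0=\nu$.

Suppose first that $p_{r-1}<2p_r$. If $p_r>p_*$, then (5) gives $p_r^2\le p_{r-1}p_*<2p_rp_*$. So $p_r\le2p_*$ in any case, and $\zeta_r\ge\zeta_N\ge p_r/8$.

Otherwise, (5) implies $p_{i-1}\ge2p_i$ for all $1\le i\le r$. Use ramps with

$$z_j=\frac{p_{r-j}}{6(j+1)},\qquad x_j=\frac{Mz_j}\nu,\qquad L_j=\lceil x_j\rceil-1,\qquad\kappa_j=\frac{2M}{z_j},\qquad b_j=\frac{z_j}3.$$

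If $x_0\le1$, the last increment alone gives $\zeta_r\ge\nu/M\ge z_0$, and we are done. If $x_0>1$, then $M>6\nu/p_r\ge12$. Since $jL_j\le M/6$, we get $D_j\ge2M/3$, and so $b_j\le D_j/\kappa_j$.

The levels $z_j$ are nondecreasing, so $\chi_j\le\chi_{j+1}\le1$. The lower bound required of $\kappa_j$ in (8) is therefore at most

$$\frac M{z_j}+x_j\sum_k\frac1{\sigma_k^2+b_{j+1}}=\frac M{z_j}+\frac{Mz_j}{F(b_{j+1})^2}.$$

By (5), $F(b_{j+1})\ge p_{r-j}/\sqrt{18(j+2)}\ge z_j$. So (8) holds, and Lemma 2 gives $\zeta_r\ge z_0/2=p_r/12$. ∎

### D. Large networks: proof of Theorem 3

For $|S|\le r$, Theorem 2 applied to $S$ and a comparison with an isolated LMS filter give

$$\frac\nu{4r}\le\pi_S\le\nu+\bar\sigma^2+o(1).\tag{15}$$

*Upper bounds.* The bound in (a) is Theorem 1(b). For (b), let $\mathbf x_T$ be the Kalman estimate from $\mathcal D_T$ when $|T|=r$. For $|T|<r$, let $\mathbf x_T$ be the weighted sum of Lemma 1 over the nodes $k\notin T$, where node $k$ uses the reference $\mathbf x_{T\cup\{k\}}$.

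By downward induction, $\mathbf x_T$ is a sum of functions of $\mathcal D_S$ over $r$-element sets $S\supseteq T$. So $\mathbf x_\emptyset$ has order $r$. By Lemma 1 and (5), its steady-state EMSE is at most $\frac N{N-r}F^r(\pi_S)+o(1)$.

*Lower bounds.* We replace the last cancellation in Lemma 2 by one based on the Kalman filter. The following is proved in Appendix B.

**Lemma 3.** *Fix $\varepsilon\in(0,\frac12)$. There are $a,t>0$, depending only on $\nu,r,\bar\sigma,\varepsilon$, with the following property at $n=\lceil(t+1)M\rceil$. Suppose the depths $j<r$ are built as in Lemma 2, with $L_{r-1}\le aM$ and with $b_j$ bounded in $M$. Then the terms of depth $r$ can be redefined so that Steps 1 and 2 remain valid and*

$$\mathbb EZ_P^2\le\frac{\mathbb E\|\boldsymbol\xi_{P^-}\|^2\sum_{s\ge1}\chi_{r-1}(s)^2}{(1-2\varepsilon)(\sigma_k^2+\pi_S)}+o(M).$$

*Here $k$ is the last node of $P$, and $S$ is its set of nodes.*

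For (a), use the smooth profile of level $\hat p$. By (15), $\hat p\to0$ as $N\to\infty$, so Lemma 3 applies for large $N$. Together with (14), it gives

$$\mathbb EZ^2\le\frac{1+\varepsilon}{1-2\varepsilon}\,\frac M{\hat p}+o(M),$$

as required.

For (b), put $z_r=\pi_S$ and $z_j=F(z_{j+1})$. At depth $j<r$, use the smooth profile of level $z_j$, with $L_j=\lfloor BMz_j/\nu\rfloor$. These levels tend to zero as $N\to\infty$. So, for large $N$ and $M$, we have $L_j\le aM$ and $D_j/M$ is as close to one as we wish.

Let $\eta=(4r/N)^{2^{-r}}$. By (5), $Nz_j/\nu\ge(Nz_{j+1}/\nu)^{1/2}$. With (15), this gives, for $N\ge4r$,

$$\frac{z_j}{\sigma^2+z_{j+1}}=\Big(\frac{\nu}{N(\sigma^2+z_{j+1})}\Big)^{1/2}\le\eta.\tag{16}$$

If some $j<r$ has $z_{j+1}<\sqrt\eta\,\sigma^2$, let $J$ be the first such index and set $b_{J+1}=0$. Otherwise, let $J=r-1$ and use Lemma 3. For $j<J$, (16) gives $z_j\le2\sqrt\eta\,z_{j+1}$. Hence the windows are nested, and $\chi_{j+1}\ge g(2\sqrt\eta B)$ on the support of $\chi_j$. This last bound tends to one as $N\to\infty$.

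Suppose the denominators at depth $j+1$ are at least $\theta(\sigma^2+z_{j+1})$ on the support of $\chi_j$, with $\theta\le1$. Then (14) allows

$$\kappa_j=\frac{(1+\varepsilon)M}{\theta z_j}.$$

At $j=J$, we may take $\theta=1-2\varepsilon$ in either case, once $N$ is large. At each step towards the root, set $b_j=D_j/\kappa_j$. This multiplies $\theta$ by at least $(D_j/M)\,g(2\sqrt\eta B)^2/(1+\varepsilon)$, which exceeds $1-2\varepsilon$ for large $N$ and $M$. The number of paths does not depend on $M$, so

$$\mathbb EZ^2\le\frac{1+\varepsilon}{(1-2\varepsilon)^r}\,\frac M{F^r(\pi_S)}+o(M).$$

Taking $\varepsilon$ small completes the proof. ∎

## V. Adaptive Combiners

The least-squares and affine-projection combiners of [1] depend on the data, so their output need not have order one. We show that this does not help long filters. We first identify the best estimate of order one.

### A. The optimal estimate of order one

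Fix a horizon $m$, and stack $\mathbf w_o(1),\dots,\mathbf w_o(m)$ into $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\mathbf K)$. Write the measurements of node $k$ up to time $m-1$ as $\mathbf d_k=\mathbf A_k\boldsymbol\theta+\mathbf v_k$, and let $\mathbf m_k=\mathbb E\{\boldsymbol\theta\mid\mathcal D_k\}$. Define

$$\mathbf B_k=\mathbb E\big(\mathbf K^{-1}+\sigma_k^{-2}\mathbf A_k^T\mathbf A_k\big)^{-1},\qquad\mathbf J_k=\mathbf B_k^{-1}-\mathbf K^{-1},\qquad\mathbf B=\Big(\mathbf K^{-1}+\sum_k\mathbf J_k\Big)^{-1}.$$

**Lemma 4.** *The best estimate of $\boldsymbol\theta$ of order one is $\hat{\boldsymbol\theta}=\mathbf B\sum_k\mathbf B_k^{-1}\mathbf m_k$. Its error has covariance $\mathbf B$, and has zero mean given any one $\mathcal D_k$.*

This is the classical information-fusion formula, with each local covariance replaced by its mean.

*Proof.* Direct computation gives $\mathbb E\{\mathbf B_\ell^{-1}\mathbf m_\ell\mid\boldsymbol\theta\}=\mathbf J_\ell\boldsymbol\theta$. The nodes are independent given $\boldsymbol\theta$, so

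$$\mathbb E\{\hat{\boldsymbol\theta}\mid\mathcal D_k\}=\mathbf B\Big(\mathbf B_k^{-1}+\sum_{\ell\ne k}\mathbf J_\ell\Big)\mathbf m_k=\mathbf m_k.$$

The error is thus orthogonal to every estimate of order one. Its covariance is $\mathbb E(\boldsymbol\theta-\hat{\boldsymbol\theta})\boldsymbol\theta^T=(\mathbf I-\mathbf B\sum_k\mathbf J_k)\mathbf K=\mathbf B$. ∎

### B. Data-driven convex combiners

We add one assumption on the local rules.

**A3)** $\mathbb E\|\mathbf w_o(n)-\boldsymbol\psi_k(n-1)\|^4$ is bounded uniformly in $k$, $n$ and all large $M$.

Appendix C verifies A3 for LMS with step $\tilde\mu/M$ and for NLMS with step $\tilde\mu$, where $0<\tilde\mu<2$. It also verifies A3 for the rule of Theorem 1(b).

**Theorem 4.** *Consider D-ATC under A3. Let the combiners be convex, and otherwise arbitrary functions of the data of the whole network up to the current time. Then, for every fixed $t>0$,*

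$$\mathbb E\|\mathbf w_o(n)-\mathbf w_k(n-1)\|^2\ge\zeta_1(\lceil tM\rceil)-O(M^{-1/6}),$$

*uniformly in $k$ and $n\ge\lceil tM\rceil$. In particular, the lower bounds $F(\nu)/12$ of Theorem 2 and $(1-\delta)\hat p$ of Theorem 3(a) apply, up to $o(1)$.*

*Proof.* Let $m=\lceil tM\rceil$, and let $\mathcal H$ contain all variables up to time $n-m$. Move the origin to $\mathbf w_o(n-m)$. The last $m$ steps form a copy of the problem with horizon $m$, independent of $\mathcal H$. Let $\mathbf z$ be the final-time error of the estimate of Lemma 4 in this copy. By that lemma and rotation invariance,

$$\mathbb E\{\mathbf z\mid\mathcal H,\mathcal D_\ell\}=\mathbf 0,\qquad\mathbb E\{\mathbf w_o(n)\mathbf z^T\mid\mathcal H\}=\mathbb E\{\mathbf z\mathbf z^T\mid\mathcal H\}=\frac{\zeta_1(m)}M\mathbf I.$$

By (3), $\mathbf w_k(n-1)$ is a convex combination of the $N$ vectors $\mathbf w_\ell(n-m)$ and of the $\boldsymbol\psi_\ell(i)$ with $n-m<i<n$. Let $\boldsymbol\Pi$ project onto the orthogonal complement of the first $N$ vectors. It is determined by $\mathcal H$ and has rank at least $M-N$.

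Apply $\|\mathbf e\|^2\ge2\mathbf z^T\boldsymbol\Pi\mathbf e-\|\boldsymbol\Pi\mathbf z\|^2$ to $\mathbf e=\mathbf w_o(n)-\mathbf w_k(n-1)$. This gives

$$\mathbb E\|\mathbf e\|^2\ge\Big(1-\frac NM\Big)\zeta_1(m)-2\,\mathbb E\max_{\ell,i}\big|\mathbf z^T\boldsymbol\Pi\boldsymbol\psi_\ell(i)\big|.\tag{17}$$

Regard $\mathbf z$ as a function of the standard Gaussian vector formed by the regressors, normalized increments and normalized noises in the window. Appendix C shows that its Jacobian satisfies

$$\mathbb E\|\nabla\mathbf z\|^{12}=O(M^{-6}).\tag{18}$$

Pisier's inequality [14] states that $\mathbb E|f-\mathbb Ef|^3\le C\,\mathbb E\|\nabla f\|^3$ for a smooth function $f$ of a standard Gaussian vector, with $C$ absolute. Given $\mathcal H$ and $\mathcal D_\ell$, our vector is still Gaussian, with an orthogonal projection as its covariance. So the inequality applies conditionally.

Under this conditioning, $\boldsymbol\Pi\boldsymbol\psi_\ell(i)$ is fixed and $\mathbf z$ is centered. Hölder's inequality, A3 and (18) yield

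$$\mathbb E\big|\mathbf z^T\boldsymbol\Pi\boldsymbol\psi_\ell(i)\big|^3\le C\big(\mathbb E\|\boldsymbol\psi_\ell(i)\|^4\big)^{3/4}\big(\mathbb E\|\nabla\mathbf z\|^{12}\big)^{1/4}=O(M^{-3/2}).$$

There are $O(M)$ pairs $(\ell,i)$. So the expected maximum in (17) is $O(M^{-1/6})$. ∎

## VI. Numerical Values and Computational Cost

The table evaluates the long-filter formulas of Section III for equal noise powers, with LMS references in the first stage. The entries are EMSE divided by $\nu$. They are values of the formulas and are not simulation results.

| $\sigma^2/\nu$ | $N$ | Isolated LMS | 1 stage | 2 stages | 3 stages | ATC |
|---|---|---|---|---|---|---|
| 40 | 15 | 6.844 | 1.767 | 1.669 | 1.667 | 1.667 |
| 1 | 100 | 1.618 | 0.162 | 0.108 | 0.105 | 0.105 |
| 0.01 | 100 | 1.010 | 0.101 | 0.033 | 0.021 | 0.016 |

The first row uses the network size and the faster drift of [1], with a noise power in the middle of the range used there. One stage loses only about 0.25 dB in that regime. In the last row it loses about 8 dB.

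Each stage costs node $k$ one broadcast vector and $O(M\bar N_k)$ operations per iteration.

## VII. Conclusions and Future Work

Under A1–A2, the value of feedback has a simple description for long filters. Each node acts as a sensor whose noise is its measurement noise plus the error of its reference. Decoupling restricts the reference to an isolated estimate, which gives one application of $F$. Each additional stage gives another application, and feedback gives the fixed point. No estimate of the same order improves on this by more than a universal constant.

Several questions remain. We have not treated colored or tapped-delay-line regressors. The upper bounds require known statistics and filters that are long relative to the network. Data-driven combiners are covered only for a single stage, and the exact constant for $r\ge2$ is proved only for equal noise powers.

## Appendix A: Derivation of the Upper Bounds

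*Proof of Lemma 1.* The term in braces in (6) equals $\mathbf w_o(n)+\boldsymbol\eta_k(n)$, where

$$\boldsymbol\eta_k(n)=\big[\mathbf u_k(n)\mathbf u_k^T(n)-\mathbf I\big]\big[\mathbf w_o(n)-\mathbf x_k(n-1)\big]+\mathbf u_k(n)v_k(n).$$

Given $\mathbf w_o(n)$ and the past, these vectors are centered and independent across nodes. Moreover,

$$\mathbb E\|\boldsymbol\eta_k(n)\|^2=M\sigma_k^2+(M+1)\,\mathbb E\|\mathbf w_o(n)-\mathbf x_k(n-1)\|^2.\tag{19}$$

The error of $\sum_k\omega_k\boldsymbol\psi_k$ obeys

$$\mathbf e(n+1)=(1-\gamma)\mathbf e(n)+\mathbf q(n+1)-\gamma\sum_k\omega_k\boldsymbol\eta_k(n).$$

Since $\sum_k\omega_k^2(\sigma_k^2+a_k)=p^2/\nu$, its steady-state EMSE is at most

$$\frac{\nu/M+\gamma^2M\,(p^2/\nu+o(1))}{2\gamma-\gamma^2}=p+o(1).$$

The same computation gives each $\boldsymbol\psi_k$ an EMSE of $O(1)$. By (6), its increments then have root mean square $O(M^{-1/2})$ in steady state.

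Unrolling (3) expresses $\mathbf w_k(n)$ as an average of $\boldsymbol\psi_\ell(n-\tau)$ over a simple random walk from $k$. The walk stops at each visited node $\ell$ with probability $c_{\ell\ell}$, and $\tau$ is its number of steps. As $\mathbb E\tau=O(M^{1/4})$, removing the delays changes $\mathbf w_k(n)$ by $O(M^{-1/4})$ in root mean square.

It remains to show that the law of the stopping node tends to $\boldsymbol\omega$. Let $\mathbf W$ be the transition matrix of the walk and $\mathbf C=\operatorname{diag}(c_{kk})$. The matrix $\mathbf H$ of stopping probabilities satisfies

$$\mathbf H=\mathbf C+(\mathbf I-\mathbf C)\mathbf W\mathbf H.$$

Every limit of $\mathbf H$ as $M\to\infty$ satisfies $\mathbf H=\mathbf W\mathbf H$, so its rows are equal by connectivity. Multiplying the displayed equation on the left by the vector of degrees gives $\boldsymbol\omega^T=\boldsymbol\omega^T\mathbf W\mathbf H$. The common row is therefore $\boldsymbol\omega^T$. ∎

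*Proof of Theorem 1(c).* Take symmetric convex combiners that are positive on all edges and on the diagonal. They contract the orthogonal complement of the constants by some $\lambda<1$. Put

$$\tilde\mu_k=\frac{p_*}{\sigma_k^2+p_*},\qquad\mu_k=\frac{N\tilde\mu_k}M,\qquad\rho=\sum_k(2\tilde\mu_k-\tilde\mu_k^2)>0.$$

The fixed-point equation gives $\nu+\sum_k\tilde\mu_k^2\sigma_k^2=\rho p_*$.

Let $\tilde{\mathbf w}_k=\mathbf w_o(n)-\mathbf w_k(n-1)$, and let $\bar{\mathbf w}$ be its average over the nodes. Put $\alpha(n)=\mathbb E\|\bar{\mathbf w}\|^2$ and $\beta(n)=\sum_k\mathbb E\|\tilde{\mathbf w}_k-\bar{\mathbf w}\|^2$. Adaptation subtracts $\mu_k(\tilde{\mathbf w}_k+\boldsymbol\eta_k)$ from $\tilde{\mathbf w}_k$, where $\boldsymbol\eta_k$ is formed with $\mathbf x_k=\mathbf w_k$. Combination preserves the average. By (19) and Young's inequality, for fixed $\delta\in(0,\rho)$ and large $M$,

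$$\begin{aligned}\beta(n+1)&\le\tfrac{1+\lambda}2\beta(n)+\tfrac CM\big(1+\alpha(n)\big),\\ \alpha(n+1)&\le\big(1-\tfrac{\rho-\delta}M\big)\alpha(n)+\tfrac1M\big(\rho p_*+C_\delta\beta(n)\big),\end{aligned}$$

with $C$ and $C_\delta$ independent of $M$. The product of the two coupling coefficients is $O(M^{-2})$, so this nonnegative system is stable for large $M$. In steady state, $\beta=O(1/M)$ and $\alpha\le\rho p_*/(\rho-\delta)+o(1)$. Let $\delta\to0$. ∎

## Appendix B: Proof of Lemma 3

*Convergence of the Kalman error.* We first show that

$$\pi_S\le\pi_S(m)+\frac{\pi_S^2M}{m\nu}.\tag{20}$$

The Kalman error at horizon $m$ is $\sum_{i=1}^m\boldsymbol\Phi_i\mathbf q(i)$ plus noise terms, and all these terms are orthogonal. The transition matrices $\boldsymbol\Phi_i$ depend only on the regressors. So some $i$ has $\mathbb E\operatorname{Tr}\boldsymbol\Phi_i^T\boldsymbol\Phi_i\le\pi_S/(m\sigma_q^2)$. By rotation invariance,

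$$\mathbb E\,\boldsymbol\Phi_i^T\boldsymbol\Phi_i\preceq\frac{\pi_SM}{m\nu}\mathbf I.$$

At any longer horizon, align this filter with the last $m$ steps. Compute its gains using independent artificial regressors before step $i$, and the true regressors from step $i$ on. Start it at step $i$ from the optimal predictor. The initial error has mean square at most $\pi_S$ and is independent of $\boldsymbol\Phi_i$. The later increments and noises contribute at most $\pi_S(m)$. This estimate cannot beat the Kalman filter, which proves (20).

*Construction.* Let $P$ have length $r$, node set $S$ and last node $k$, and write $\boldsymbol\xi=\boldsymbol\xi_{P^-}$. Let $\boldsymbol\Pi$ project onto the orthogonal complement of the $\boldsymbol\xi_Q$, over the proper prefixes $Q$ of $P$. For $\ell\in S$, put

$$\tilde d_{\ell,s}=\mathbf u_{\ell,s}^T\boldsymbol\Pi\mathbf w_o(n-s)+v_{\ell,s},\qquad y_{\ell,s}=\mathbb 1\{\ell=k\}\,\chi_{r-1}(s)\,\mathbf u_{k,s}^T\boldsymbol\xi.$$

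Given the regressors, let $\tilde{\boldsymbol\Sigma}$ be the covariance of $\tilde{\mathbf d}$, and let $\boldsymbol\Sigma$ be that of the true measurements of $S$. Define

$$Z_P=-\mathbf y^T\tilde{\boldsymbol\Sigma}^{-1}\tilde{\mathbf d}.$$

The cross-covariance of $\tilde{\mathbf d}$ with the true measurements is $\tilde{\boldsymbol\Sigma}$, so (12) holds. The reflections of Step 1 at proper prefixes of $P$ leave $\boldsymbol\Pi$, $\tilde{\mathbf d}$ and $\tilde{\boldsymbol\Sigma}$ unchanged. They act on $\mathbf y$ as they did on $h_P$. Steps 1 and 2 therefore remain valid.

*Variance.* Given the regressors of $P^-$, the variables $\mathbf u_{k,s}^T\boldsymbol\xi$ are independent $\mathcal N(0,\|\boldsymbol\xi\|^2)$ and are independent of $\tilde{\boldsymbol\Sigma}$. Hence

$$\mathbb EZ_P^2=\sum_{s\ge1}\chi_{r-1}(s)^2\,\mathbb E\big\{\|\boldsymbol\xi\|^2[\tilde{\boldsymbol\Sigma}^{-1}]_{ks,ks}\big\}.\tag{21}$$

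Take $a\le1/(4r)$, so that $D_j\ge M/2$ for $j<r$ and large $M$. By the Wishart identity, each step multiplies the squared norm of $\boldsymbol\xi_Q$ by at most a constant times a ratio of independent chi-square variables. These have $L_j\le M$ and $D_j+2$ degrees of freedom. Thus $\mathbb E\|\boldsymbol\xi\|^4=O(1)$.

We next replace $\tilde{\boldsymbol\Sigma}$ by $\boldsymbol\Sigma$. Let $\mathbf U_S$ be the matrix of regressors of $S$, and let $\sigma_{\min}=\min_\ell\sigma_\ell$. Since $\boldsymbol\Sigma\succeq\tilde{\boldsymbol\Sigma}\succeq\sigma_{\min}^2\mathbf I$ and $\mathbf I-\boldsymbol\Pi$ has rank at most $r$,

$$\operatorname{Tr}(\tilde{\boldsymbol\Sigma}^{-1}-\boldsymbol\Sigma^{-1})\le\sigma_{\min}^{-4}\operatorname{Tr}(\boldsymbol\Sigma-\tilde{\boldsymbol\Sigma})\le\sigma_{\min}^{-4}\,r\,n\sigma_q^2\|\mathbf U_S\|^2.$$

Here $n\sigma_q^2=O(1/M)$, and $\|\mathbf U_S\|^2/M$ has bounded moments. So the replacement changes (21) by $O(1)$.

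A diagonal entry of an inverse covariance is the reciprocal of a conditional variance. Therefore

$$[\boldsymbol\Sigma^{-1}]_{ks,ks}=\frac1{\sigma_k^2+X_s},\qquad X_s=\mathbf u_{k,s}^T\boldsymbol\Gamma_s\mathbf u_{k,s},$$

where $\boldsymbol\Gamma_s$ is the covariance of $\mathbf w_o(n-s)$ given all the other samples of $S$. This matrix is independent of $\mathbf u_{k,s}$ and has norm at most $n\sigma_q^2$. Adding one sample lowers it by a matrix of rank at most one, and so lowers its trace by at most $n\sigma_q^2$.

The Efron–Stein inequality [16] bounds a variance by half the sum of the mean-square changes caused by resampling each input. With $O(M)$ regressors, it gives $\operatorname{Var}\operatorname{Tr}\boldsymbol\Gamma_s=O(1/M)$. Hence

$$\operatorname{Var}X_s=2\,\mathbb E\operatorname{Tr}\boldsymbol\Gamma_s^2+\operatorname{Var}\operatorname{Tr}\boldsymbol\Gamma_s=O(1/M).$$

By Cauchy–Schwarz, replacing each $X_s$ by its mean changes (21) by $O(\sqrt M)$.

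Finally, at most $rs$ samples have lags in $[1,s]$, and $s\le aM$. By (20),

$$\mathbb EX_s\ge\pi_S(n-s)-rs\,n\sigma_q^2\ge\pi_S-\frac{\pi_S^2}{t\nu}-ra(t+1)\nu-o(1).$$

Using (15), choose $t$ large and then $a$ small, so that the right side is at least $(1-2\varepsilon)\pi_S$ for large $M$. ∎

## Appendix C: Estimates for Section V

*Proof of (18).* By rotation invariance, each of $\mathbf K,\mathbf J_k,\mathbf B$ is an $m\times m$ matrix tensored with $\mathbf I_M$. We use the same letters for these small matrices.

Since $\mathbf 0\preceq\mathbf B\preceq\mathbf K$, the entries of $\mathbf B$ and $\mathbf K$ are at most $m\sigma_q^2=O(1/M)$ in absolute value. Convexity of the matrix inverse gives $\mathbf 0\preceq\mathbf J_k\preceq\sigma_k^{-2}\mathbf I$. So the entries of $\mathbf B(\mathbf I+\mathbf J_k\mathbf K)$ are $O(1/M)+O(m/M^2)=O(1/M)$.

Let $\mathbf T_k$ be the diagonal matrix formed from the first $m-1$ entries of the last row of this product. Let $\mathbf U_k$ have the regressors of node $k$ as rows, and let $\mathbf K'$ be the leading $(m-1)\times(m-1)$ block of $\mathbf K$. Substituting the Gaussian posterior means in Lemma 4 gives

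$$\mathbf z=\mathbf w_o(m)-\sum_k\mathbf U_k^T\mathbf T_k\boldsymbol\Sigma_k^{-1}\mathbf d_k,\qquad\boldsymbol\Sigma_k=\sigma_k^2\mathbf I+\mathbf K'\circ(\mathbf U_k\mathbf U_k^T).$$

The variable

$$\Lambda=1+\max_i\|\mathbf w_o(i)\|+M^{-1/2}\max_k\big(\|\mathbf U_k\|+\|\mathbf d_k\|\big)$$

has moments of every order bounded in $M$. For positive semidefinite $\mathbf K'$, Schur's inequality [15] states that $\|\mathbf K'\circ\mathbf X\|\le\|\mathbf X\|\max_iK'_{ii}$. Thus, along any unit direction of the standard Gaussian vector, the derivatives satisfy

$$\|\dot{\mathbf U}_k\|\le1,\qquad\|\dot{\boldsymbol\Sigma}_k\|=O(\Lambda M^{-1/2}),\qquad\|\dot{\mathbf w}_o(m)\|=O(M^{-1/2}),$$

$$\|\dot{\mathbf d}_k\|\le\max_i\|\mathbf w_o(i)\|+\|\boldsymbol\Sigma_k\|^{1/2}=O(\Lambda).$$

Since $\|\mathbf T_k\|=O(1/M)$ and $\|\boldsymbol\Sigma_k^{-1}\|\le\sigma_k^{-2}$, the product rule gives $\|\nabla\mathbf z\|=O(\Lambda^3M^{-1/2})$. ∎

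*Verification of A3.* For LMS with step $\tilde\mu/M$, or unregularized NLMS with step $\tilde\mu$, the error evolves as $\mathbf e'=(1-\tilde\mu/M)\mathbf e+\mathbf y$. Given the past, $\mathbf y$ is centered and

$$\mathbb E\|\mathbf y\|^2=\frac{\nu+\tilde\mu^2(\sigma_k^2+\|\mathbf e\|^2)}M\big(1+O(1/M)\big).$$

Both $\mathbf e^T\mathbf y$ and $\|\mathbf y\|^2$ have conditional root mean square $O((1+\|\mathbf e\|^2)/M)$. Expanding $\|\mathbf e'\|^4$ gives

$$\mathbb E\|\mathbf e'\|^4\le\Big(1-\frac{4\tilde\mu-2\tilde\mu^2}M+O(M^{-2})\Big)\mathbb E\|\mathbf e\|^4+O(1/M)\big(1+\mathbb E\|\mathbf e\|^2\big).$$

This proves A3 for $0<\tilde\mu<2$.

Given the regressors, the Kalman error is centered Gaussian, with mean square no larger than that of LMS. Its fourth moment is therefore at most three times that of LMS. With Kalman references, the error of (6) evolves as $\mathbf e'=(1-\gamma)\mathbf e+\mathbf y$, where $\mathbf y$ is conditionally centered and $\mathbb E\|\mathbf y\|^4=O(M^{-2})$. Since $\gamma$ is of order $1/M$, the same expansion and Hölder's inequality prove A3 for this rule. ∎
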